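\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}

\title{Solving Sinkhorn and Soft Bellman Equations to High Accuracy\\ with Few Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for a class of nonlinear fixed-point equations that includes entropic optimal transport, entropy-regularized Markov decision processes and regularized turn-based games. It sees the problem only through matrix-vector products, and the number of products is subpolynomial in the inverse accuracy. For transport between $n$-point distributions with regularization $\lambda$, it reaches accuracy $\epsilon$ with $\lambda^{-1}(n/\lambda\epsilon)^{o(1)}$ products. Earlier worst-case bounds are polynomial in $1/\epsilon$, are exponential in $1/\lambda$, or require the entire kernel matrix. For regularized control with value functions of bounded span, we obtain almost linear time, with subpolynomial dependence on the horizon. The analysis shows that Newton steps converge in a region that does not shrink with the horizon, and implements them by recursive variance reduction.
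\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P\in\reals^{N\times N}$ be a stochastic matrix (nonnegative, with unit row sums), let $\theta_1,\ldots,\theta_N\in[-1,1]$, $c\in\reals^N$ and $\gamma\in[0,1]$. Our goal is to solve the equation
\begin{equation}\label{eq:main}
x=c+\gamma M(x),\qquad\text{where}\qquad M_i(x)=\frac{1}{\theta_i}\log\sum_{j=1}^N P_{ij}e^{\theta_i x_j},
\end{equation}
and $M_i(x)=\sum_jP_{ij}x_j$ if $\theta_i=0$. Each coordinate of $M$ is thus a soft maximum, a soft minimum or an average. With averages alone, (\ref{eq:main}) is the linear system behind policy evaluation and PageRank. Averages and soft maxima give the soft Bellman equation of entropy-regularized reinforcement learning and dynamic discrete choice \cite{rust,geist}, and all three kinds together give regularized turn-based games.

Another special case is entropic optimal transport \cite{cuturi}. Given costs $D\in[0,1]^{n\times n}$, a regularization parameter $\lambda\in(0,1]$ and probability vectors $\mu,\mu'$, we form the kernel $K_{ij}=e^{-D_{ij}/\lambda}$ and look for positive vectors $u,v$ such that
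\begin{equation}\label{eq:ot}
\diag(u)\,K\,\diag(v)\quad\text{has row sums $\mu$ and column sums $\mu'$.}
\end{equation}
In the variables $(-\log u,\log v)$, this is (\ref{eq:main}) with $\gamma=1$ and $\theta_i=\pm1$.

The usual way to solve such equations is to iterate them, which yields Sinkhorn's algorithm and soft value iteration. These methods use the matrix only to multiply vectors. Much of their success comes from this fact, since a product is often far cheaper than writing the matrix down \cite{solomon,nystrom}. Their convergence can be slow, however. To match the marginals in (\ref{eq:ot}) up to $\epsilon$, the general bounds for Sinkhorn's algorithm are $\tilde O(1/\lambda\epsilon)$ iterations \cite{awr,dgk} and $e^{O(1/\lambda)}\log(1/\epsilon)$ iterations \cite{franklin}. Accelerated variants remain polynomial in $1/\epsilon$ \cite{guminov}, and bounds of the form $\mathrm{poly}(1/\lambda)\log(1/\epsilon)$ rely on regularity of the costs and marginals \cite{chizat}. For the soft Bellman equation, the global guarantees of value iteration, policy iteration and natural policy gradient are of order $\frac{1}{1-\gamma}\log(1/\epsilon)$ iterations \cite{geist,cen}.

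Much faster convergence is possible when the entries of the matrix are given. The linear case can then be solved in time almost linear in the number of nonzero entries \cite{cohen,ajss}, and box-constrained Newton methods solve (\ref{eq:ot}) in time $\tilde O(n^2/\lambda)$, with polylogarithmic dependence on $1/\epsilon$ \cite{cmtv,alow}. These algorithms sparsify the matrix as a graph, so they take quadratic time on a dense kernel even if a product costs $O(n\log n)$. The box-constrained methods also need a symmetric, diagonally dominant Hessian, which Bellman equations lack. Newton methods with a conjugate gradient inner loop do use only products \cite{brauer,kemertas}, but they pay polynomially for the condition number. To our knowledge, it has been open whether products suffice to solve these nonlinear problems without a polynomial dependence on either $1/\epsilon$ or the dimension, and without an exponential dependence on $1/\lambda$.

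We show that they do. For (\ref{eq:ot}) and any fixed $\kappa>0$, our algorithm uses
\[
\frac{1}{\lambda}\cdot\left(\frac{1}{\lambda\epsilon}\right)^{\kappa}\cdot\mathrm{polylog}\left(\frac{n}{\lambda\epsilon}\right)
\]
products with $K$ and $K^\top$, and $O(n)$ other operations per product, for all costs and marginals. For the general equation (\ref{eq:main}), the role of $1/\lambda$ is played by the span of the solution. In particular, a regularized decision process or turn-based game whose value function has span $B$ is solved with $B/\lambda$ products, up to factors subpolynomial in the horizon and the other parameters. As far as we know, the resulting runtime is new even for explicitly given transition probabilities.

The algorithm takes Newton steps along a path of increasing discount factors. Following a regularization path in this way was analyzed for generalized self-concordant losses, in Euclidean norm, by \cite{marteau}, and discounted Newton systems for transport appear in \cite{kemertas}. Our main observation is that the nonlinearity of $M$ is bounded by one-step variances of a Markov chain, and that the sum of these variances does not grow with the horizon. This uses a form of the total variance bound from reinforcement learning \cite{azar}, and the resulting contraction is a discrete relative of Tevzadze's argument for quadratic backward stochastic differential equations \cite{tevzadze}. To solve the Newton systems we use variance reduction \cite{jz}, which was applied to power iterations in \cite{shamir} and to value iteration in \cite{swwy}, and we reuse samples across solves, as was done in \cite{jksw}. These works are given the samples. We have to produce them from products, for which we adapt precision sampling \cite{ako}. The balance between the depth and the cost of our recursion is similar to that of \cite{cohen}.

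\section{Algorithm and Analysis}\label{sec:alg}

Throughout, $\norm{\cdot}$ is the $\ell_\infty$ norm of a vector and the induced norm of a matrix, that is, its largest absolute row sum. For $\alpha\in[0,1]$, define the residual
\[
\res_\alpha(x)=c+(1-\alpha)M(x)-x,
\]
so that (\ref{eq:main}) reads $\res_{1-\gamma}(x)=0$.

To cover finite-horizon problems, we allow the coordinates to be partitioned into known \emph{layers} $I_0,I_1,\ldots$. The rows of $P$ in $I_0$ must be supported on $I_0$, and for $t\ge1$ the rows in $I_t$ must be supported on $I_{t-1}$. A single layer is always a valid choice, and it is the one we use everywhere except in Corollary \ref{cor:finite}. The \emph{span} of a vector is the seminorm
\[
\spn(x)=\max_t\Big(\max_{i\in I_t}x_i-\min_{i\in I_t}x_i\Big)~\le~2\norm{x}.
\]
For $\alpha>0$, a residual with small span can be turned into one with small norm. Let $m_t$ be the midpoint of the range of $\res_\alpha(x)$ on $I_t$, and set $k_0=m_0/\alpha$ and $k_t=m_t+(1-\alpha)k_{t-1}$. Let $\mathrm{Center}_\alpha(x)$ be obtained from $x$ by adding $k_t$ to every coordinate in $I_t$. This changes $M(x)$ by a constant on each layer, and subtracts $m_t$ from the residual on $I_t$. Hence
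\begin{equation}\label{eq:center}
\norm{\res_\alpha(\mathrm{Center}_\alpha(x))}=\tfrac12\spn(\res_\alpha(x)).
\end{equation}
Finally, an \emph{$\eta$-oracle} for a matrix $W$ is a deterministic procedure, not necessarily linear, that maps every vector $v$ to a vector within distance $\eta\norm{v}$ of $Wv$.

The method is given as Algorithm \ref{alg:main}. We call one execution of its outer loop a \emph{stage}.

\begin{algorithm}[H]
\caption{Variance-Reduced Newton Continuation}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameters:} Span bound $R$, accuracy $\epsilon$, confidence $\delta$, recursion depth $\ell$
\STATE \textbf{Input:} Vector $c$, discount $\gamma$, a procedure that evaluates $M$
\STATE $\bar\alpha=\max\{1-\gamma,\ \epsilon/(4R)\}$, \quad $\xi=\epsilon/(400R)$
\STATE $\alpha\leftarrow1$, \quad $x\leftarrow c$
\WHILE{$\alpha>\bar\alpha$}
  \STATE $\alpha\leftarrow\max\big\{\bar\alpha,\ \alpha/(1+\frac{1}{100R})\big\}$
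  \STATE $\tilde x\leftarrow\mathrm{Center}_\alpha(x)$
  \STATE Build a $(\xi^2/2)$-oracle $\hat G$ for $(I-(1-\alpha)\nabla M(\tilde x))^{-1}$, using Lemma \ref{lem:solver}
  \STATE $x\leftarrow\tilde x$
  \FOR{$t=1,\ldots,\lceil\log_2(2/\xi)\rceil$}
    \STATE $x\leftarrow x+\hat G(\res_\alpha(x))$
  \ENDFOR
\ENDWHILE
\STATE \textbf{Return} $x$
\end{algorithmic}
\end{algorithm}

Each stage runs Newton's method with the Jacobian frozen at $\tilde x$. To see why few stages are needed, suppose that the current error is $u$. The linearization is then off by $O(\norm{u}^2)$, and the inverse Jacobian has norm $1/\alpha$. The usual estimate therefore gives convergence only if $\norm{u}\lesssim\alpha$, which would force the number of stages to grow linearly with $1/\bar\alpha$. But $J=\nabla M(\tilde x)$ is a stochastic matrix, and the linearization error in coordinate $i$ is at most the \emph{variance} of $u$ under row $i$ of $J$. The inverse Jacobian adds up these variances along a trajectory of the chain $J$, and this sum telescopes. In a suitable norm the factor $1/\alpha$ disappears, so $\alpha$ can be halved every $O(R)$ stages.

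It remains to invert the Jacobian. For a stochastic matrix $W$ and $b\in(0,1]$, let
\[
\Psi_b(W)=bW(I-(1-b)W)^{-1}=\sum_{k\ge1}b(1-b)^{k-1}W^k .
\]
This is again a stochastic matrix, and $y=\Psi_b(W)v$ is the solution of $y=W(bv+(1-b)y)$. Iterating the last equation takes about $1/b$ products to halve the error. We instead spend one product at an anchor $\tilde y$, and then repeat the update
\begin{equation}\label{eq:vr}
y_t=W\big(bv+(1-b)\tilde y\big)+(1-b)\hat W_t\,(y_{t-1}-\tilde y),
\end{equation}
where the $\hat W_t$ are sparse random estimates of $W$. The noise is proportional to $\norm{y_{t-1}-\tilde y}$, so logarithmically many anchors give high accuracy. The matrices $\hat W_t$ can be produced from products with $W$, and the same ones serve for all $v$. Thus an oracle for $W$ yields an oracle for $\Psi_b(W)$ that makes only logarithmically many calls to it. Doing this $\ell$ times with $b=\alpha^{1/\ell}$ leads from $J$ to $\Psi_\alpha(J)$, and hence to the required inverse.

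Two remarks are in order before we state the guarantee.

\begin{remark}
If all $\theta_i$ lie in $\{-1,0,1\}$, then evaluating $M$ takes at most three products with $P$, namely $Px$, $Pe^{x}$ and $Pe^{-x}$. We count arithmetic operations, comparisons, exponentials, logarithms and uniform random draws at unit cost. The evaluations of $M$ need only be accurate to polylogarithmically many bits, so the algorithm does not read $P$ off the digits of a few answers.
\end{remark}

\begin{remark}
Polynomial lower bounds are known for two related settings: Bellman equations solved by methods whose iterates stay in the span of earlier iterates and their images \cite{goyal}, and general linear systems accessed through products \cite{dem}. Neither applies here. We query $M$ in random directions outside that span, and we rely on the nonnegativity of $P$.
\end{remark}

\begin{theorem}\label{thm:main}
Let $R\ge1$ and $\epsilon,\delta\in(0,\frac12)$. Suppose that there is a vector $x^*$ such that
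\begin{itemize}
\item $\spn(c+\gamma M(x^*)-x^*)=0$, which holds in particular if $x^*$ solves (\ref{eq:main}).
\item $\spn(M(x^*))\le R$, which holds in particular if $\spn(x^*)\le R$.
\end{itemize}
Let $H=\min\{\frac{1}{1-\gamma},\frac{4R}{\epsilon}\}$ and $L=3+\log\frac{NR}{\epsilon\delta}$. For an integer $1\le\ell\le L$, define
\[
\Gamma=H^{C/\ell}L^{C\ell},
\]
where $C$ is a sufficiently large universal constant. Then Algorithm \ref{alg:main} makes at most $R\,\Gamma$ evaluations of $M$ and $NR\,\Gamma$ other operations, and with probability at least $1-\delta$ its output satisfies
\[
\spn\big(c+\gamma M(x)-x\big)\le\epsilon .
\]
The same holds if $M$ is evaluated by a deterministic procedure with $\ell_\infty$ error at most $e^{-CL^2}$.
\end{theorem}

We prove the theorem in Sec.~\ref{sec:proof}. A constant depth $\ell$ makes $\Gamma$ an arbitrarily small power of $H$ times a polylogarithmic factor. The choice $\ell=\max\{1,\lceil\sqrt{\log H/\log L}\,\rceil\}$ gives
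\begin{equation}\label{eq:gamma}
\Gamma=\exp\Big(O\big(\sqrt{\log H\cdot\log L}\big)\Big)\,L^{O(1)}=\left(\frac{NR}{\epsilon\delta}\right)^{o(1)}.
\end{equation}
No mixing or spectral gap assumption is made on $P$. If no bound $R$ is known, we can try $R=1,2,4,\ldots$, since one evaluation of $M$ tests the output. Apart from the evaluations of $M$, the algorithm is a sequence of at most $R\,\Gamma$ vector operations, each with $O(N)$ work and $O(\log N)$ parallel depth.

\section{Applications}\label{sec:apps}

In this section we fix $\delta=1/100$, use (\ref{eq:gamma}), and take $\lambda\in(0,1]$ and $\epsilon\in(0,\frac12)$. We start with transport. Points of zero mass can be discarded, so we assume positive marginals.

\begin{corollary}\label{cor:ot}
Given positive probability vectors $\mu,\mu'$, one can find with probability $0.99$ vectors $u,v$ such that every row and column sum of $\diag(u)K\diag(v)$ is within a factor $e^{\pm\epsilon}$ of its target in (\ref{eq:ot}). This takes $\lambda^{-1}(n/\lambda\epsilon)^{o(1)}$ products with $K$ and $K^\top$, and $n\lambda^{-1}(n/\lambda\epsilon)^{o(1)}$ other operations.
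\end{corollary}

\begin{proof}
Let $N=2n$, $\gamma=1$ and $x=(-\log u,\log v)$. For $i,j\in[n]$, set
\[
\theta_i=1,\quad P_{i,n+j}=\frac{K_{ij}}{(K\one)_i},\quad c_i=\log\frac{(K\one)_i}{\mu_i},
\]
\[
\theta_{n+j}=-1,\quad P_{n+j,i}=\frac{K_{ij}}{(K^\top\one)_j},\quad c_{n+j}=\log\frac{\mu'_j}{(K^\top\one)_j}.
\]
The residual equals $\log\frac{u_i(Kv)_i}{\mu_i}$ in coordinate $i$, and $-\log\frac{v_j(K^\top u)_j}{\mu'_j}$ in coordinate $n+j$. Since $K$ is positive, (\ref{eq:ot}) has a solution $u^*,v^*$ \cite{sinkhorn}, which gives a vector $x^*$ with zero residual.

The entries of $K$ lie in $[e^{-1/\lambda},1]$. Hence the first $n$ coordinates of $M(x^*)$ are within $1/\lambda$ of $\log(\one^\top v^*/n)$, and the last $n$ are within $1/\lambda$ of $-\log(\one^\top u^*/n)$. Also, $u^{*\top}Kv^*=1$ implies $1\le(\one^\top u^*)(\one^\top v^*)\le e^{1/\lambda}$. So Thm.~\ref{thm:main} applies with $R=3/\lambda+2\log n$.

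For the output, let $Z=u^\top Kv$. This is a weighted average of the ratios $u_i(Kv)_i/\mu_i$, and also of the ratios $v_j(K^\top u)_j/\mu'_j$. The smallest interval containing the entries of the residual therefore contains both $\log Z$ and $-\log Z$, and hence $0$. Its length is at most $\epsilon$, so all entries lie in $[-\epsilon,\epsilon]$.
\end{proof}

Suppose that $1/\lambda$ and $1/\epsilon$ are at most polynomial in $n$. On a regular grid of fixed dimension, with any translation-invariant cost, a product is a convolution and takes $O(n\log n)$ time. The total runtime is then $n^{1+o(1)}/\lambda$, compared to $\tilde O(n^2/\lambda)$ for box-constrained Newton methods and $\tilde O(n/\lambda\epsilon)$ for Sinkhorn's algorithm. There is also a gain for unstructured costs, when $n$ pairs of histograms share one cost matrix as in \cite{cuturi}. We run $n$ copies of the algorithm and answer one query from each by a single matrix multiplication. With $\delta=1/(100n)$, this solves all the problems in time $n^{\omega+o(1)}/\lambda$ instead of $\tilde O(n^3/\lambda)$, where $\omega$ is the exponent of matrix multiplication.

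Next, consider $S$ states, $A$ actions, transition probabilities $p$ and rewards $r(s,a)\in[0,1]$. The soft Bellman equation with discount $\beta<1$ is
\begin{equation}\label{eq:bellman}
Q(s,a)=r(s,a)+\beta\sum_{s'}p(s'|s,a)V(s'),\qquad
V(s)=\frac{\lambda}{\theta_s}\log\Big(\frac1A\sum_ae^{\theta_sQ(s,a)/\lambda}\Big).
\end{equation}
In a decision process $\theta_s=1$ for all $s$. In a turn-based game, $\theta_s=-1$ at the states of the minimizer.

\begin{corollary}\label{cor:mdp}
Suppose that the solution of (\ref{eq:bellman}) satisfies $\max V-\min V\le B$, where $B\ge1$. Then $Q$ can be found up to $\ell_\infty$ error $\epsilon$, with probability $0.99$, using
\[
\frac{B}{\lambda}\left(\frac{SAB}{(1-\beta)\lambda\epsilon}\right)^{o(1)}
\]
products with the $SA\times S$ matrix $p$, and $O(SA)$ other operations per product.
\end{corollary}

\begin{proof}
Take $\gamma=\sqrt\beta$, and coordinates $x_{(s,a)}=Q(s,a)/\lambda$ and $x_s=\gamma V(s)/\lambda$. Row $(s,a)$ averages over $p(\cdot|s,a)$, with $c_{(s,a)}=r(s,a)/\lambda$. Row $s$ is uniform over the pairs $(s,a)$, with parameter $\theta_s$ and $c_s=0$. Then (\ref{eq:bellman}) is exactly (\ref{eq:main}). The entries of $\lambda M(x^*)$ lie in $[\gamma\min V,\max V]$, and $0\le V\le\frac{1}{1-\beta}\le\frac{1}{1-\gamma}$, so we may take $R=(B+1)/\lambda$. Apply Thm.~\ref{thm:main} with accuracy $(1-\gamma)\epsilon$, and center the output. By (\ref{eq:center}), its residual has norm at most $(1-\gamma)\epsilon$. Since $x\mapsto c+\gamma M(x)$ is a $\gamma$-contraction, it is within $\epsilon$ of $x^*$.
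\end{proof}

For fixed $B$ and $\lambda$, and polynomially bounded $1/(1-\beta)$ and $1/\epsilon$, the runtime is almost linear in the number of nonzero transition probabilities.

Finally, take a finite horizon $T$ with time-dependent rewards $r_t$. Here $V_{T+1}=0$, $Q_t=r_t+pV_{t+1}$, and $V_t$ is obtained from $Q_t$ as in (\ref{eq:bellman}). Backward induction makes $T$ products, each of which must wait for the previous one.

\begin{corollary}\label{cor:finite}
Suppose that $\max V_t-\min V_t\le B$ for all $t$, where $B\ge1$. Then $Q_1,\ldots,Q_T$ can be found up to $\ell_\infty$ error $\epsilon$, with probability $0.99$, in $\frac B\lambda\left(\frac{SATB}{\lambda\epsilon}\right)^{o(1)}$ rounds. Each round consists of at most one multiplication of $p$ by an $S\times T$ matrix, and $O(SAT)$ other operations of logarithmic depth.
\end{corollary}

\begin{proof}
Take $\gamma=1$. Layer $I_0$ is a single coordinate with a self-loop, with $c=0$ and value $0$. The next $2T$ layers hold $Q_T/\lambda,V_T/\lambda,\ldots,Q_1/\lambda,V_1/\lambda$. The rows of $I_1$ point to $I_0$, and the remaining rows and offsets are as in the previous proof. Then $\spn(M(x^*))\le B/\lambda$, and evaluating $M$ takes one round. Apply Thm.~\ref{thm:main} with accuracy $\epsilon/T$. Add a constant to each layer of the output, so that the coordinate in $I_0$ is $0$ and the residual on every other layer is at most $\epsilon/(2T)$ in absolute value. As $M$ is nonexpansive, the error grows by at most $\epsilon/(2T)$ per layer.
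\end{proof}

When $B/\lambda$ is subpolynomial, regularized dynamic programming can thus be parallelized over time with almost no increase in work. For $T\ge S$, fast matrix multiplication also reduces the sequential cost of a time step from $AS^2$ to $AS^{\omega-1}$, up to subpolynomial factors.

\section{Proof of Thm.~\ref{thm:main}}\label{sec:proof}

We use the following notation and elementary facts.
\begin{itemize}
\item Products, squares, absolute values and inequalities of vectors are taken entrywise.
\item The Jacobian of $M$ at $x$ has entries $P_{ij}e^{\theta_ix_j}/\sum_kP_{ik}e^{\theta_ix_k}$, so it is stochastic. Hence $M$ is $1$-Lipschitz and $\res_\alpha$ is $2$-Lipschitz.
\item For $\alpha\in(0,1]$, the map $x\mapsto c+(1-\alpha)M(x)$ is a contraction. Its unique fixed point $z_\alpha$ satisfies $\norm{x-z_\alpha}\le\norm{\res_\alpha(x)}/\alpha$ for every $x$. Note that $z_1=c$.
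\item We write $\nu\le e^{-CL^2}$ for the error in evaluating $M$. Note also that $\bar\alpha=1/H\ge100\xi$.
\end{itemize}

\subsection*{Part I: Newton Steps Converge Regardless of the Horizon}

Fix $\alpha\in(0,1]$ and a point $\tilde x$. Let
\[
J=\nabla M(\tilde x),\qquad G=(I-(1-\alpha)J)^{-1}=\sum_{k\ge0}(1-\alpha)^kJ^k .
\]
The matrix $G$ is nonnegative, with $\norm{G}=1/\alpha$ and $\norm{G^{-1}}\le2$. We measure displacements from $\tilde x$ by
\[
\norm{u}_*=\big\|\,G\,|G^{-1}u|\,\big\| .
\]
Since $G$ is nonnegative, this is a norm, and
\begin{equation}\label{eq:norms}
\norm{u}\le\norm{u}_*\le\frac{2}{\alpha}\norm{u}.
\end{equation}
Let $\sigma(u)=\sqrt{J(u^2)-(Ju)^2}$. Its $i$th entry is the standard deviation of $u_j$ when $j$ is drawn from row $i$ of $J$. The following bound is the reason for our choice of norm.

\begin{lemma}\label{lem:variance}
For all $u,w\in\reals^N$, it holds that $(1-\alpha)\,\big\|G\big(\sigma(u)\sigma(w)\big)\big\|\le2\norm{u}_*\norm{w}_*$.
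\end{lemma}

\begin{proof}
Let $s=G^{-1}u$, so that $(1-\alpha)Ju=u-s$. Using $1-\alpha\ge(1-\alpha)^2$,
\[
(1-\alpha)\sigma(u)^2~\le~(1-\alpha)J(u^2)-(u-s)^2~\le~(1-\alpha)J(u^2)-u^2+2us~=~-G^{-1}(u^2)+2us .
\]
Multiplying by the nonnegative matrix $G$ gives
\[
(1-\alpha)\,G\big(\sigma(u)^2\big)~\le~-u^2+2\norm{u}\,G|s|~\le~2\norm{u}_*^2\,\one .
\]
The same holds for $w$. The lemma follows from the Cauchy--Schwarz inequality, applied with the weights in each row of $G$.
\end{proof}

We next bound the linearization error $q(u)=M(\tilde x+u)-M(\tilde x)-Ju$ in terms of $\sigma$.

\begin{lemma}\label{lem:remainder}
If $\norm{u},\norm{u'}\le\frac14$, then
\[
|q(u)-q(u')|\le\big(\sigma(u)+\sigma(u')\big)\,\sigma(u-u').
\]
In particular, $\norm{q(u)}\le\norm{u}^2$.
\end{lemma}

\begin{proof}
Fix a coordinate $i$. For $\norm{y}\le\frac14$, let $\pi^y$ be the distribution with $\pi^y_j\propto J_{ij}e^{\theta_iy_j}$. The gradient of $M_i$ at $\tilde x+y$ is $\pi^y$, and its Hessian is the bilinear form $\theta_i\mathrm{Cov}_{\pi^y}(\cdot,\cdot)$. We have $\pi^y_j\le e^{1/2}J_{ij}\le2J_{ij}$. Therefore, for every $w$,
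\[
\mathrm{Var}_{\pi^y}(w)\le\sum_j\pi^y_j\big(w_j-(Jw)_i\big)^2\le2\sigma_i(w)^2 ,
\]
and consequently $|\mathrm{Cov}_{\pi^y}(w,w')|\le2\sigma_i(w)\sigma_i(w')$.

Let $u_t=tu+(1-t)u'$. Since $\nabla q_i(0)=0$,
\[
q_i(u)-q_i(u')=\int_0^1\nabla q_i(u_t)^\top(u-u')\,dt=\int_0^1\!\!\int_0^1\theta_i\,\mathrm{Cov}_{\pi^{su_t}}(u_t,\,u-u')\,ds\,dt .
\]
In absolute value, this is at most $2\sigma_i(u-u')\int_0^1\sigma_i(u_t)\,dt$. As $\sigma_i$ is a seminorm, the integral is at most $\frac12(\sigma_i(u)+\sigma_i(u'))$. For the last claim, take $u'=0$ and use $\sigma_i(u)\le\norm{u}$.
\end{proof}

\begin{lemma}\label{lem:newton}
Suppose that $\norm{\res_\alpha(\tilde x)}\le\alpha/32$. Let $x_0=\tilde x$ and $x_{t+1}=x_t+G\res_\alpha(x_t)+e_t$. Assume that for some $\bar e\le\alpha/64$, we have $\norm{e_t}\le\bar e$ whenever $\norm{x_t-\tilde x}\le\frac18$. Then for all $t$,
\[
\norm{x_t-z_\alpha}\le2^{-t}+\frac{4\bar e}{\alpha}.
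\]
\end{lemma}

\begin{proof}
Since $\res_\alpha(\tilde x+u)=\res_\alpha(\tilde x)+(1-\alpha)q(u)-G^{-1}u$, the vectors $u_t=x_t-\tilde x$ satisfy $u_{t+1}=\Phi(u_t)+e_t$, where
\[
\Phi(u)=u+G\res_\alpha(\tilde x+u)=G\big(\res_\alpha(\tilde x)+(1-\alpha)q(u)\big).
\]
Let $\mathcal B=\{u:\norm{u}_*\le\frac18\}$. By (\ref{eq:norms}), every $u\in\mathcal B$ has $\norm{u}\le\frac18$. For $u,u'\in\mathcal B$, Lemmas \ref{lem:remainder} and \ref{lem:variance} give
\[
\norm{\Phi(u)-\Phi(u')}_*=(1-\alpha)\big\|G\,|q(u)-q(u')|\big\|\le2\big(\norm{u}_*+\norm{u'}_*\big)\norm{u-u'}_*\le\tfrac12\norm{u-u'}_* .
\]
Moreover, $\norm{\Phi(0)}_*=\big\|G\,|\res_\alpha(\tilde x)|\big\|\le\frac1{32}$. Hence $\norm{\Phi(u)}_*\le\frac{3}{32}$ on $\mathcal B$, and $\Phi$ has a fixed point $u^*\in\mathcal B$. The residual vanishes at $\tilde x+u^*$, so $u^*=z_\alpha-\tilde x$.

If $u_t\in\mathcal B$, then $\norm{e_t}_*\le2\bar e/\alpha\le\frac1{32}$ by (\ref{eq:norms}), and so $u_{t+1}\in\mathcal B$. All iterates therefore stay in $\mathcal B$, and
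\[
\norm{u_{t+1}-u^*}_*\le\tfrac12\norm{u_t-u^*}_*+2\bar e/\alpha .
\]
Iterating this inequality and using (\ref{eq:norms}) proves the lemma.
\end{proof}

\subsection*{Part II: Solving the Newton Systems by Variance Reduction}

We first need sparse estimates of a matrix that is available only through an oracle. The next lemma is proved in Appendix \ref{app:sampling}.

\begin{lemma}\label{lem:sample}
Let $W\in\reals^{N\times N}$ be stochastic, $\phi\in(0,\frac1{10}]$ and $\delta_0\in(0,\frac12)$. Given an $\eta$-oracle for $W$ with $\eta\le(\phi/N)^6$, one can draw a random nonnegative matrix $\hat W$ such that for each fixed vector $z$,
\[
\Pr\big[\norm{\hat Wz-Wz}>9\phi\norm{z}\big]\le\delta_0 .
\]
For some $n_0=\mathrm{poly}(1/\phi,\log(N/\delta_0))$, drawing $\hat W$ takes $n_0$ oracle calls and $Nn_0$ operations, and each row of $\hat W$ has at most $n_0$ nonzero entries.
\end{lemma}

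The rows of $\hat W$ may be strongly dependent, and $\norm{\hat W-W}$ need not be small. Nevertheless, a fixed collection of such matrices makes (\ref{eq:vr}) converge for all inputs simultaneously.

\begin{lemma}\label{lem:level}
Let $W$ be stochastic, $b\in(0,1]$ and $\delta_1\in(0,\frac12)$. Given an $\eta$-oracle for $W$ with $\eta\le(b/72N)^6$, one can build a procedure that, with probability at least $1-\delta_1$, is a $(19N^2\eta/b)$-oracle for $\Psi_b(W)$. For some $n_1=\mathrm{poly}(1/b,\log(1/\eta\delta_1))$, the construction takes $n_1$ calls to the given oracle and $Nn_1$ operations. Each use of the procedure takes $\bar k=\lceil\log_2(1/\eta)\rceil$ calls and $Nn_1$ operations.
\end{lemma}

\begin{proof}
Let $m=\lceil2/b\rceil\le3/b$. Draw independent matrices $\hat W_{k,t}$, for $k\in[\bar k]$ and $t\in[m]$, from Lemma \ref{lem:sample} with $\phi=b/72$ and $\delta_0=\delta_1/(2N\bar k^2m)$. For each $k$, define a linear map $Z_k$ by $Z_ks=z_m$, where
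\begin{equation}\label{eq:inner}
z_0=0,\qquad z_t=s+(1-b)\hat W_{k,t}\,z_{t-1}.
\end{equation}
On input $v$, the procedure starts from $\tilde y_0=0$. For $k=1,\ldots,\bar k$, it queries the oracle at $bv+(1-b)\tilde y_{k-1}$, receives an answer $a_k$, and sets
\[
\tilde y_k=\tilde y_{k-1}+Z_k(a_k-\tilde y_{k-1}).
\]
This amounts to $m$ steps of (\ref{eq:vr}) with anchor $\tilde y_{k-1}$. The output is $\tilde y_{\bar k}$. The stated costs follow from Lemma \ref{lem:sample}, so it remains to bound the error.

\emph{A single anchor and a fixed vector.} Let $E_k=I-Z_k(I-(1-b)W)$. Fix $d$, and run (\ref{eq:inner}) with $s=(I-(1-b)W)d$, so that $E_kd=d-z_m$. Then
\[
z_t-d=(1-b)W(z_{t-1}-d)+(1-b)(\hat W_{k,t}-W)z_{t-1}.
\]
The vector $z_{t-1}$ is independent of $\hat W_{k,t}$. So with probability at least $1-m\delta_0$, for all $t\in[m]$,
\[
\norm{z_t-d}\le(1-b)\norm{z_{t-1}-d}+\frac b8\norm{z_{t-1}}\le\Big(1-\frac{7b}{8}\Big)\norm{z_{t-1}-d}+\frac b8\norm{d}.
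\]
In that case, $\norm{E_kd}\le(e^{-7/4}+\frac17)\norm{d}\le\frac12\norm{d}$.

\emph{All vectors.} Start from a standard basis vector and an index $k\ge0$, and apply $E_{k+1},E_{k+2},\ldots$ in turn. Each of these matrices is independent of the vector it acts on, so it halves the norm except with probability $m\delta_0$. We take a union bound over these at most $N\bar k^2$ events, and also apply Lemma \ref{lem:sample} to every $\hat W_{k,t}$ with $z=\one$. The norm of a matrix is at most the sum of the norms of its columns. Thus, with probability at least $1-\delta_1$,
\begin{equation}\label{eq:products}
\norm{E_lE_{l-1}\cdots E_{k+1}}\le N2^{k-l}\qquad\text{for all }0\le k\le l\le\bar k,
\end{equation}
and $\norm{\hat W_{k,t}}=\norm{\hat W_{k,t}\one}\le1+b/8$ for all $k,t$. The latter implies $\norm{Z_k}\le m$. This event does not depend on $v$, and we assume it from now on.

\emph{Oracle errors.} Let $y^*=\Psi_b(W)v$ and $d_k=y^*-\tilde y_k$. Then $\norm{d_0}=\norm{y^*}\le\norm{v}$. Since $y^*=W(bv+(1-b)y^*)$, we have
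\[
a_k-\tilde y_{k-1}=(I-(1-b)W)d_{k-1}+f_k,\qquad\text{where}\qquad\norm{f_k}\le\eta\big(\norm{v}+\norm{d_{k-1}}\big).
\]
Hence $d_k=E_kd_{k-1}-Z_kf_k$, and (\ref{eq:products}) gives
\[
\norm{d_l}\le N2^{-l}\norm{v}+2Nm\eta\Big(\norm{v}+\max_{k<l}\norm{d_k}\Big).
\]
As $6Nm\eta\le1$, induction shows that $\norm{d_l}\le2N\norm{v}$ for all $l$. Substituting this back,
\[
\norm{d_{\bar k}}\le(N\eta+6N^2m\eta)\norm{v}\le\frac{19N^2\eta}{b}\norm{v}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:solver}
Let $\alpha\in[\bar\alpha,1]$ and $\tilde x\in\reals^N$, and let $\delta_2\in(0,\frac12)$ satisfy $\log(1/\delta_2)=O(L)$. One can build a procedure that, with probability at least $1-\delta_2$, is a $(\xi^2/2)$-oracle for $G=(I-(1-\alpha)\nabla M(\tilde x))^{-1}$. The construction, as well as each use, takes $H^{O(1/\ell)}L^{O(\ell)}$ evaluations of $M$ and $N$ times as many other operations.
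\end{lemma}

\begin{proof}
For a stochastic matrix $W$ and $b,b'\in(0,1]$, we have
\[
I-(1-b)\Psi_{b'}(W)=\big(I-(1-bb')W\big)\big(I-(1-b')W\big)^{-1},
\]
and therefore $\Psi_b(\Psi_{b'}(W))=\Psi_{bb'}(W)$. Let $b=\alpha^{1/\ell}$, $W_0=J=\nabla M(\tilde x)$ and $W_j=\Psi_b(W_{j-1})$. Then $W_\ell=\Psi_\alpha(J)$, and
\begin{equation}\label{eq:G}
G=I+\frac{1-\alpha}{\alpha}W_\ell .
\end{equation}
Define accuracies
\[
\eta_\ell=\frac{\alpha\xi^2}{2}\Big(\frac{\alpha}{72N}\Big)^6,\qquad\eta_{j-1}=\frac{b}{19N^2}\,\eta_j .
\]
All of them are at most $(b/72N)^6$, and $\log(1/\eta_0)=O(L+\ell\log(2N))=O(L^2)$. If $C$ is large enough, then $\nu\le\eta_0^2/8$.

For $W_0$ we use finite differences. Given $v\ne0$, let $h=\eta_0/(2\norm{v})$, and return the computed value of $(M(\tilde x+hv)-M(\tilde x))/h$. By Lemma \ref{lem:remainder}, its distance from $Jv$ is at most $(\eta_0^2/4+2\nu)/h\le\eta_0\norm{v}$. This is an $\eta_0$-oracle for $W_0$.

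Now apply Lemma \ref{lem:level} for $j=1,\ldots,\ell$, with fresh randomness and $\delta_1=\delta_2/\ell$, to turn the $\eta_{j-1}$-oracle for $W_{j-1}$ into an $\eta_j$-oracle for $W_j$. Each procedure is deterministic once it is built, so the lemma applies conditionally on the success of the previous levels. By (\ref{eq:G}), the last level gives the required oracle for $G$.

To bound the cost, let one unit stand for an evaluation of $M$ together with $N$ operations, and let $T_j$ be the cost of one use of level $j$. Since $1/b\le H^{1/\ell}$,
\[
T_0=O(1),\qquad T_j\le O(L^2)\,T_{j-1}+\big(H^{1/\ell}L\big)^{O(1)} .
\]
The polynomial in $H^{1/\ell}$ enters additively, so $T_j\le H^{O(1/\ell)}L^{O(\ell)}$ for all $j\le\ell$. Level $j$ is built only once, at a cost of $(H^{1/\ell}L)^{O(1)}T_{j-1}$, so the entire construction obeys a bound of the same form.
\end{proof}

\subsection*{Part III: Following the Path}

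The assumption of the theorem concerns only the target equation. We first show that it controls the entire path.

\begin{lemma}\label{lem:path}
For every $\alpha\in[\bar\alpha,1]$, it holds that $\spn(M(z_\alpha))\le2R$.
\end{lemma}

\begin{proof}
We have $\res_\alpha(x^*)=\res_{1-\gamma}(x^*)-(\alpha-(1-\gamma))M(x^*)$, which has span at most $\alpha R$. Let $y=\mathrm{Center}_\alpha(x^*)$. By (\ref{eq:center}), $\norm{\res_\alpha(y)}\le\alpha R/2$, and so $\norm{y-z_\alpha}\le R/2$. Centering does not change the span of $M(x^*)$. Hence
\[
\spn(M(z_\alpha))\le\spn(M(y))+2\norm{y-z_\alpha}\le2R.\qedhere
\]
\end{proof}

For $0\le\alpha'\le\alpha$, we have $\res_{\alpha'}(z_\alpha)=(\alpha-\alpha')M(z_\alpha)$. Since the residual is $2$-Lipschitz, Lemma \ref{lem:path} shows that for $\alpha\in[\bar\alpha,1]$,
\begin{equation}\label{eq:step}
\norm{x-z_\alpha}\le\xi\qquad\Longrightarrow\qquad\spn(\res_{\alpha'}(x))\le2R(\alpha-\alpha')+4\xi .
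\end{equation}

The algorithm has $O(1+R\log H)=O(RL)$ stages. We take $\delta_2$ in Lemma \ref{lem:solver} to be $\delta$ divided by the number of stages. Then all the oracles $\hat G$ are correct with probability at least $1-\delta$, and we assume that this is the case. We claim that $\norm{x-z_\alpha}\le\xi$ at the end of every stage. Before the first stage this holds, since $x=c=z_1$.

Suppose that the claim holds for $\alpha$, and let $\alpha'$ be the next value, so that $\alpha-\alpha'\le\alpha'/(100R)$. By (\ref{eq:step}) and $\xi\le\alpha'/100$, the span of $\res_{\alpha'}(x)$ is at most $0.06\alpha'$. The midpoints used for centering are computed with error at most $\nu$, and we may assume that $\nu\le\xi^3\le\alpha'/1000$. Therefore
\[
\norm{\res_{\alpha'}(\tilde x)}\le0.03\alpha'+\nu\le\alpha'/32 .
\]
At any point within distance $\frac18$ of $\tilde x$, the computed residual has norm at most $\frac1{32}+\frac14+\nu\le1$. The computed Newton step at such a point thus differs from the exact one by at most $\xi^2/2+\nu/\alpha'\le\xi^2$. Lemma \ref{lem:newton} applies with $\bar e=\xi^2\le\alpha'/64$, and after $\lceil\log_2(2/\xi)\rceil$ steps,
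\[
\norm{x-z_{\alpha'}}\le\frac\xi2+\frac{4\xi^2}{\alpha'}\le\xi .
\]
This proves the claim.

At termination $\alpha=\bar\alpha$, and $0\le\bar\alpha-(1-\gamma)\le\epsilon/(4R)$. Applying (\ref{eq:step}) with $\alpha'=1-\gamma$ gives
\[
\spn(\res_{1-\gamma}(x))\le\frac\epsilon2+4\xi\le\epsilon .
\]
Each of the $O(RL)$ stages builds one oracle and uses it $O(L)$ times. By Lemma \ref{lem:solver}, the total cost is $R\,H^{O(1/\ell)}L^{O(\ell)}$ evaluations of $M$ and $N$ times as many other operations. This completes the proof of the theorem.

\section{Discussion}

We have shown that entropic transport and entropy-regularized control can be solved to high accuracy with the same access to the data that Sinkhorn's algorithm and value iteration use. The number of products is almost linear in the span $R$, and subpolynomial in the dimension, the horizon and $1/\epsilon$.

Several questions remain. First, because of the factor $R$, our result does not improve the known rates for unregularized transport or control, where $\lambda$ has to be of the order of the desired accuracy. We do not know whether this factor is necessary. Second, it would be interesting to replace $\Gamma$ by a polylogarithmic factor. Parts I and III of the proof reduce (\ref{eq:main}) deterministically to $O(RL^2)$ linear systems, so only Part II would need to change. With Gaussian elimination, the same reduction solves regularized turn-based games in polynomially many operations whenever $B/\lambda$ is polynomially bounded, even if the discount is exponentially close to $1$. Third, the exponent $C$ is large, and we make no claim that the algorithm is practical as stated. Finally, entropic barycenters and multi-marginal transport lead to Jacobians with entries of both signs, and our argument does not cover them.

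\begin{thebibliography}{99}\small

\bibitem{ajss} A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford. Perron--Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. In \emph{SODA}, 2019.

\bibitem{alow} Z.~Allen-Zhu, Y.~Li, R.~Oliveira, and A.~Wigderson. Much faster algorithms for matrix scaling. In \emph{FOCS}, 2017.

\bibitem{nystrom} J.~Altschuler, F.~Bach, A.~Rudi, and J.~Niles-Weed. Massively scalable Sinkhorn distances via the Nystr\"om method. In \emph{NeurIPS}, 2019.

\bibitem{awr} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NIPS}, 2017.

\bibitem{ako} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.

\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.

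\bibitem{brauer} C.~Brauer, C.~Clason, D.~Lorenz, and B.~Wirth. A Sinkhorn--Newton method for entropic optimal transport. arXiv preprint, 2017.

\bibitem{cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, and Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70, 2022.

\bibitem{chizat} L.~Chizat, A.~Delalande, and T.~Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv preprint, 2024.

\bibitem{cohen} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In \emph{STOC}, 2017.

\bibitem{cmtv} M.~B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In \emph{FOCS}, 2017.

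\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In \emph{NIPS}, 2013.

\bibitem{dem} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{dgk} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In \emph{ICML}, 2018.

\bibitem{franklin} J.~Franklin and J.~Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra and its Applications}, 114--115, 1989.

\bibitem{geist} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.

\bibitem{goyal} V.~Goyal and J.~Grand-Cl\'ement. A first-order approach to accelerated value iteration. \emph{Operations Research}, 71, 2023.

\bibitem{guminov} S.~Guminov, P.~Dvurechensky, N.~Tupitsa, and A.~Gasnikov. On a combination of alternating minimization and Nesterov's momentum. In \emph{ICML}, 2021.

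\bibitem{jksw} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Reusing samples in variance reduction. arXiv preprint, 2025.

\bibitem{jz} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.

\bibitem{kemertas} M.~Kemertas, A.~Farahmand, and A.~D. Jepson. A truncated Newton method for optimal transport. In \emph{ICLR}, 2025.

\bibitem{marteau} U.~Marteau-Ferey, F.~Bach, and A.~Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In \emph{NeurIPS}, 2019.

\bibitem{rust} J.~Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. \emph{Econometrica}, 55, 1987.

\bibitem{shamir} O.~Shamir. A stochastic PCA and SVD algorithm with an exponential convergence rate. In \emph{ICML}, 2015.

\bibitem{swwy} A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In \emph{SODA}, 2018.

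\bibitem{sinkhorn} R.~Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly}, 74, 1967.

\bibitem{solomon} J.~Solomon, F.~de~Goes, G.~Peyr\'e, M.~Cuturi, A.~Butscher, A.~Nguyen, T.~Du, and L.~Guibas. Convolutional Wasserstein distances: Efficient optimal transportation on geometric domains. \emph{ACM Transactions on Graphics}, 34, 2015.

\bibitem{tevzadze} R.~Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. \emph{Stochastic Processes and their Applications}, 118, 2008.

\end{thebibliography}

\appendix

\section{Sampling the Rows of a Matrix Through Products}\label{app:sampling}

Here we prove Lemma \ref{lem:sample}. We multiply $W$ by a vector with independent heavy-tailed entries. When a coordinate of the product is unusually large, a single term of the sum is almost always responsible. The index of that term is distributed nearly according to the corresponding row of $W$, and a few more products reveal it.

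Let
\[
U=(N/\phi)^6,\qquad\Lambda=1+\log U,\qquad\tau=(\Lambda/\phi)^2 .
\]
Since $N/\phi\ge10$, we have $\Lambda\le1.5N/\phi$, and hence $N\tau/U\le2.25\phi^2/N^3\le\phi$. Let $g_1,\ldots,g_N$ be independent copies of $\min\{1/X,U\}$, where $X$ is uniform on $(0,1)$. Then $\E[g_i]=\Lambda$, and
\[
\frac1z-\frac1U\le\Pr[g_i>z]\le\frac1z\qquad\text{for all }z\ge1 .
\]
Assign to each $i\in[N]$ a distinct string of signs $(\chi_h(i))_h$ of length $\lceil\log_2N\rceil$. Query the oracle at $g$, and at each entrywise product $\chi_hg$. Every coordinate of every answer has error at most $\eta U\le1$. We say that row $j$ \emph{selects} $i$ if coordinate $j$ of the first answer exceeds $\tau$, and the signs of coordinate $j$ of the other answers spell the string of $i$. Let $F_{ji}=\tau$ if row $j$ selects $i$, and $F_{ji}=0$ otherwise. Each row of $F$ has at most one nonzero entry. We claim that
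\begin{equation}\label{eq:bias}
\norm{\E[F]-W}\le8\phi .
\end{equation}

Fix a row $w$ of $W$, and let $\hat w$ be the same row of $\E[F]$. Write $Y=\sum_iw_ig_i$ and $Y_{-i}=Y-w_ig_i$. Note that $Y_{-i}$ is independent of $g_i$, and that $\E[Y_{-i}]\le\Lambda$.

If $w_ig_i>\tau+1$ and $Y_{-i}\le\tau$, then the row selects $i$, whatever the oracle errors are. By independence and Markov's inequality,
\[
\hat w_i\ge\tau\Big(\frac{w_i}{\tau+1}-\frac1U\Big)\Big(1-\frac\Lambda\tau\Big)\ge\frac{\tau-\Lambda}{\tau+1}\,w_i-\frac\tau U\ge(1-2\phi^2)w_i-\frac\tau U .
\]
Summing over $i$, we get $\sum_i(w_i-\hat w_i)_+\le2\phi^2+\phi\le2\phi$.

Conversely, the row can select an index only if $Y>\tau-1$. In that case, one of two events occurs. The first is that $w_ig_i>(1-2\phi)\tau$ for some $i$, which has probability at most $\frac{1}{(1-2\phi)\tau}\le\frac{1+2.5\phi}{\tau}$. The second, which we call $\mathcal E$, is that $Y>\tau-1$ and $Y_{-i}>2\phi\tau-1\ge\phi\tau$ for all $i$. We have
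\[
(\tau-1)\Pr[\mathcal E]\le\E[Y\one_{\mathcal E}]\le\sum_i\E[w_ig_i]\,\Pr[Y_{-i}>\phi\tau]\le\frac{\Lambda^2}{\phi\tau}=\phi ,
\]
so $\Pr[\mathcal E]\le1.5\phi/\tau$. It follows that $\sum_i\hat w_i\le1+4\phi$. Therefore
\[
\sum_i|\hat w_i-w_i|=\Big(\sum_i\hat w_i-1\Big)+2\sum_i(w_i-\hat w_i)_+\le8\phi ,
\]
which proves (\ref{eq:bias}).

Finally, let $\hat W$ be the average of $\lceil2\tau^2\phi^{-2}\log(2N/\delta_0)\rceil$ copies of $F$, each drawn with a fresh vector $g$. The copies are independent, because the oracle is deterministic. For a fixed $z$, every coordinate of $Fz$ is at most $\tau\norm{z}$ in absolute value. By Hoeffding's inequality and a union bound over the rows, $\norm{\hat Wz-\E[F]z}\le\phi\norm{z}$ with probability at least $1-\delta_0$. Together with (\ref{eq:bias}), this gives the error bound of the lemma. Each copy takes $1+\lceil\log_2N\rceil$ oracle calls and $O(N\log(2N))$ operations, and $\tau=\mathrm{poly}(1/\phi,\log N)$, which gives the stated costs. \qed

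\end{document}
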